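# The Seed Query Threshold for Recovering Clusters with Different Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many seed queries are needed to recover clusters that live at different scales. Bressan, Cesa-Bianchi, Lattanzi and Paudice (COLT 2021) recover $k$ $(\beta,\gamma)$-convex clusters with unknown radii on $n$ points using $O(k^2+k\log n)$ seed queries and logarithmically many same-cluster queries. We show that the right number of seed queries is $k^2/4+O(k\log k)$. In $\mathbb R^D$ with $D\ge3$, an algorithm making fewer than $\lfloor k^2/4\rfloor$ seed queries needs $\Omega(n^{1-1/D})$ same-cluster queries for fixed $k$, even if it is given the radii and a point of each cluster. Both quantities are sharp. With $k^2/4+O(k\log k)$ seed queries, logarithmically many same-cluster queries suffice even for unknown radii, and with no seed queries, $O(n^{1-1/D})$ suffice. We also show that the hard instances must contain ties: if the minimum spanning tree is unique, then $O(k\log n)$ same-cluster queries are enough in any dimension.

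## 1 Introduction

We consider the exact recovery of a hidden partition of $n$ points into $k$ clusters. The learner may ask whether two points are in the same cluster (an SCQ query). It may also ask for a member of a given cluster inside a given set (a SEED query). These queries have very different costs: a human answers the first by looking at two items, but may have to scan the whole data set to answer the second. It therefore makes sense to count them separately.

Bressan et al. (2021a) introduced $(\beta,\gamma)$-convex clusterings. Here each cluster has a *radius*, and is connected and geodesically convex with a margin in the graph joining points whose distance is at most that radius. Suppose one point of each cluster is given. When all clusters share one known radius, their algorithm needs only SCQ queries, logarithmically many in $n$. When the radii differ it also makes $\binom k2$ SEED queries, and when they are unknown it makes $O(k\log n)$ more.

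Their lower bounds do not tell us whether any of these SEED queries is needed. Two of those bounds count both query types together, and the third assumes that no initial points are given. We determine the number of SEED queries up to a factor $1+o(1)$, together with the price of using fewer.

### Our contributions

Fix $k\ge2$, $D\ge3$, $\beta\in(0,1)$ and $\gamma\in(0,1]$. Let $Q(n,\sigma)$ be the worst-case number of SCQ queries needed on $n$ points of $\mathbb R^D$, given one point of each cluster and a budget of $\sigma$ SEED queries. We prove that

$$
Q(n,\sigma)=\begin{cases}\Theta\big(n^{1-1/D}\big)&\text{if }\ \sigma<\lfloor k^2/4\rfloor,\\[3pt] O(\log n)&\text{if }\ \sigma\ge (k-1)^2/4+2k\lceil\log_2k\rceil.\end{cases}
$$

This holds for deterministic and randomized algorithms, and for known and unknown radii.

Our main result is the lower bound (Theorem 12). It uses only two radii, whose ratio can be arbitrarily close to $1$. Each of $\lceil k/2\rceil$ clusters of the larger radius hides one point at the edge of each of $\lfloor k/2\rfloor$ clusters of the smaller radius, and every hidden point needs a SEED query of its own.

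Two algorithms show that this bound is sharp. The first (Theorem 2) makes $k^2/4+O(k\log k)$ SEED queries without knowing the radii. This removes the $k\log n$ term from the earlier bound and halves the quadratic term. The second (Theorem 9) makes no SEED queries and attains the exponent $1-1/D$. So, for fixed $k$, the first $\lfloor k^2/4\rfloor-1$ SEED queries save only a constant factor. It also follows that in bounded dimension, once initial points are given, different or unknown radii cannot force $\Omega(n)$ SCQ queries.

Finally, we examine the requirement that a cluster be convex at *every* scale up to its radius, which Bressan et al. adopt for technical reasons. Without it, no combination of the two oracles achieves a polylogarithmic cost (Proposition 14). With it, inputs without ties are much easier than general ones (Theorem 11).

Our results have three limitations. A window of $O(k\log k)$ budgets remains undecided. Theorems 2 and 9 use the triangle inequality, so we do not treat semimetrics. And the packing term in our SCQ bound has $\beta^2$ where the earlier bound has $\beta$.

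## 2 Related work

Clustering with SCQ queries goes back to Ashtiani et al. (2016), and logarithmic bounds under more general margin conditions were given by Bressan et al. (2020, 2021b). Queries of the SEED type were studied by Balcan and Hanneke (2012) and Beygelzimer et al. (2016). Bressan et al. (2022) combine label queries with a number of SEED queries independent of $n$, for Euclidean classes whose convex hulls are separated by a margin. Their lower bound again counts both query types together.

Convex labelings of graphs are studied by Thiessen and Gärtner (2021), Sokolov et al. (2024) and Bressan et al. (2025). In those works all classes are convex in one known graph. Here each cluster comes with its own graph, which may be unknown.

The closest work is Bressan et al. (2021a), from which we borrow four ideas: binary search for a cut edge on a shortest path, classification of a small ball through the metric margin, the use of short detours to contradict convexity, and hiding a point among the leaves of a graph. Exploiting the proximity of cut edges to one another, as in Lemma 4, is the idea behind the $S^2$ algorithm of Dasarathy et al. (2015). Appendix A uses a halving argument due to Moshkov (1983) and Hegedűs (1995).

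## 3 Preliminaries and notation

The input is a metric space $(X,d)$ with $n$ points. The graph $G(r)$ joins distinct $x,y\in X$ when $d(x,y)\le r$. The length of a path is its number of edges, and $d_r$ is the shortest-path distance in $G(r)$. A set $C$ is *$\gamma$-convex in $G(r)$* if, whenever $x,y\in C$ and $d_r(x,y)<\infty$, it contains every simple $x$–$y$ path of length at most $(1+\gamma)d_r(x,y)$.

**Definition 1** (Bressan et al., 2021a, Section 5). Let $\beta,\gamma\in(0,1]$. A partition $\mathcal C=(C_1,\dots,C_k)$ of $X$ is *$(\beta,\gamma)$-convex* if every $C_i$ has a number $\varepsilon_i$ with these properties:

1. *connectedness:* $C_i$ induces a connected subgraph of $G(\varepsilon_i)$;
2. *metric margin:* $d(x,y)>\beta\varepsilon_i$ whenever $x\in C_i$ and $y\notin C_i$;
3. *convexity:* $C_i$ is $\gamma$-convex in $G(r)$ for every $r\le\varepsilon_i$.

The *bottleneck distance* $b(x,y)$ is the least $r\ge0$ for which $x$ and $y$ are connected in $G(r)$. We write $b(P,x)=\min_{p\in P}b(p,x)$. The algorithm knows $\beta$, $\gamma$ and a *seed* $s_i\in C_i$ for each $i$. We always take $\varepsilon_i$ to be the *radius*
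$$\varepsilon_i=\max_{x\in C_i}b(s_i,x),$$
which is $0$ for a singleton. This value is at most any value satisfying Definition 1. It therefore inherits properties 2 and 3, and property 1 then follows from property 3.

The *host* of $C_i$ is $K_i=\{x:b(s_i,x)\le\varepsilon_i\}$, the component of $G(\varepsilon_i)$ containing $C_i$. Since the graphs $G(r)$ grow with $r$, any two hosts are disjoint or nested.

The query $\mathrm{SCQ}(x,y)$ tells whether $x$ and $y$ lie in the same cluster, so $\mathrm{SCQ}(s_i,x)$ tests whether $x\in C_i$. The query $\mathrm{SEED}(S,i)$ returns a point of $S\cap C_i$ chosen by the oracle, or NIL if there is none.

Let $B(x,r)$ denote a closed ball of $(X,d)$. For $\eta\in(0,1)$, let $\mathcal M^*(\eta)$ be the largest size, over all $x$ and $r$, of a subset of $B(x,r)$ with pairwise distances above $\eta r$. The density dimension is $\operatorname{dens}(X)=\log_2\mathcal M^*(1/2)$, and $\mathcal M^*(\eta)\le(2/\eta)^{\operatorname{dens}(X)}$ (Bressan et al., 2021a, Section 3). We set
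$$M=\mathcal M^*(\beta^2\gamma/2)\le\big(4/(\beta^2\gamma)\big)^{\operatorname{dens}(X)}.$$
For $D\ge1$, we say that $X$ has *dimension at most $D$* if $\mathcal M^*(\eta)\le(3/\eta)^D$ for all $\eta\in(0,1)$. This holds whenever $\operatorname{dens}(X)\le D$ and, by comparing volumes, whenever $X\subset\mathbb R^D$.

**Paper organization.** Section 4 gives the algorithm with few SEED queries. Section 5 treats recovery with none. Section 6 proves the lower bounds and can be read independently.

## 4 Exact recovery with unknown radii

**Theorem 2.** *There is a deterministic polynomial-time algorithm that recovers any $(\beta,\gamma)$-convex clustering, without knowing its radii, using at most*
$$\frac{(k-1)^2}{4}+2k\lceil\log_2k\rceil$$
*SEED queries and $O(k^2\log n+k^2M)$ SCQ queries.*

If the seeds are not given, $k$ more SEED queries provide them. The algorithm keeps a region containing each cluster and shrinks it by finding cut edges. SEED queries serve to ensure that one cut edge per neighboring cluster is enough.

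### 4.1 Search forests and cut edges

We first build paths on which we can search without knowing the radii. Let $\emptyset\ne P\subseteq X$. For $x\notin P$, take a shortest path from $x$ to $P$ in the graph $G(b(P,x))$, and call its second vertex the *parent* of $x$. Ties are broken by a fixed rule.

**Lemma 3.** *The parent relation defines a spanning forest with root set $P$. If $u$ is the parent of $v$, then $d(u,v)\le b(P,v)$ and $b(P,u)\le b(P,v)$. If moreover $P\subseteq C_i$ and $v\in C_i$, then $u\in C_i$.*

*Proof.* Let $r=b(P,v)$. Both inequalities hold because $u$ follows $v$ on a path to $P$ in $G(r)$. Either $b(P,u)<r$, or $b(P,u)=r$ and $u$ is closer to $P$ than $v$ in $G(r)$. Hence there are no cycles. If $P\subseteq C_i$ and $v\in C_i$, then $r\le\varepsilon_i$, and $u$ lies on a shortest path of $G(r)$ between two points of $C_i$. Convexity gives $u\in C_i$. ∎

Next, the edges between two clusters are close together, as long as we look at a scale where both clusters are convex.

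**Lemma 4.** *Let $i\ne j$ and $r=\min(\varepsilon_i,\varepsilon_j)$. If $(u,v)$ and $(u',v')$ are edges of $G(r)$ with $u,u'\in C_i$ and $v,v'\in C_j$, then $d(v,v')\le2r/\gamma$.*

*Proof.* One of the two clusters is connected in $G(r)$, so all four points lie in one component. Let $\ell=\max\{d_r(u,u'),d_r(v,v')\}$. By the triangle inequality it suffices to show $\ell\le2/\gamma$. This claim is symmetric, so assume $\ell=d_r(v,v')>0$.

Go from $v$ to $u$, follow a shortest path to $u'$, and step to $v'$. The middle part lies in $C_i$, so this path is simple. It leaves $C_j$ and has length at most $\ell+2$. Convexity of $C_j$ gives $\ell+2>(1+\gamma)\ell$. ∎

### 4.2 Trimming a region

The *state* of cluster $i$ is a pair of sets $(P_i,F_i)$. It is *valid* if $s_i\in P_i\subseteq C_i$ and $F_i\cap C_i=\emptyset$. The *region* $R_i$ consists of the points whose path to their root in the forest of $P_i$, endpoints included, avoids $F_i$. By Lemma 3, a valid state has $C_i\subseteq R_i$.

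The following subroutine takes a point $x\in R_i\setminus C_i$ and a number $r\ge b(s_i,x)$.

> **Algorithm 1: Trim$(i,x,r)$**
> 1. By binary search on the forest path from the root to $x$, find a point $v\notin C_i$ whose parent $u$ is in $C_i$.
> 2. Let $Y$ be a maximal subset of $B(v,2r/(\beta\gamma))$ with pairwise distances above $\beta r$.
> 3. Test every $y\in Y$. If $y\notin C_i$, add $B(y,\beta r)$ to $F_i$.

A call makes at most $\lceil\log_2n\rceil+M$ SCQ queries. We say it is *safe* if $r\le\varepsilon_i$.

**Lemma 5.** *Starting from a valid state, any sequence of safe calls keeps the state valid. Each edge $(u,v)$ found satisfies $d(u,v)\le b(P_i,v)\le\varepsilon_i$. The points $v$ found by different calls are more than $2\varepsilon_i/\gamma$ apart.*

*Proof.* By the metric margin and Lemma 3,
$$\beta\varepsilon_i<d(u,v)\le b(P_i,v)\le b(P_i,x)\le r\le\varepsilon_i .$$
In particular, the ball in line 2 contains $B(v,2\varepsilon_i/\gamma)$. Every point of that ball is within $\beta r$ of a point of $Y$. Two points within $\beta r\le\beta\varepsilon_i$ of each other are both inside or both outside $C_i$. So line 3 adds no point of $C_i$ to $F_i$, and it adds all of $B(v,2\varepsilon_i/\gamma)\setminus C_i$. The point found by a later call is outside $C_i\cup F_i$, and hence outside $B(v,2\varepsilon_i/\gamma)$. ∎

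To apply Lemma 4 we also need $d(u,v)\le\varepsilon_j$, where $v\in C_j$. Write
$$j\prec i\quad\text{if}\quad s_j\in K_i\ \text{ and }\ s_i\notin K_j .$$
This implies $K_j\subsetneq K_i$, so the relation is acyclic. A valid state of cluster $i$ is *prepared* if, for every $j\prec i$, either $K_j\cap P_i\neq\emptyset$ or $K_j\subseteq F_i$. Adding points outside $C_i$ to $F_i$ keeps the state prepared.

**Lemma 6.** *Starting from a prepared state, any sequence of safe calls has length at most $k-1$.*

*Proof.* Let a call find $(u,v)$ with $v\in C_j$. We claim that $P_i$ meets $K_j$. This is clear if $s_i\in K_j$. Otherwise, note that $v\in K_i\cap K_j$, so the hosts are nested, and therefore $K_j\subseteq K_i$ and $j\prec i$. Since $v\notin F_i$ before the call, $K_j\not\subseteq F_i$. The claim follows because the state is prepared.

The claim gives $d(u,v)\le b(P_i,v)\le\min(\varepsilon_i,\varepsilon_j)$. By Lemmas 4 and 5, no two calls find points of the same cluster $C_j$. ∎

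### 4.3 Learning a radius

We cannot check whether a call is safe, because $\varepsilon_i$ is unknown. Instead we arrange that an unsafe call can happen only after $\varepsilon_i$ has been reached.

> **Algorithm 2: FindRadius$(i,T)$**
> 1. Save $F_i$ and set $\ell:=0$.
> 2. Repeat $T+1$ times:
>    - Let $r_1<\dots<r_p$ be the values above $\ell$ taken by $b(s_i,\cdot)$ on $R_i$. Pick $x_h\in R_i$ with $b(s_i,x_h)=r_h$ for each $h$.
>    - By binary search, find $h\in\{0,\dots,p\}$ such that ($h=0$ or $x_h\in C_i$) and ($h=p$ or $x_{h+1}\notin C_i$).
>    - If $h>0$, set $\ell:=r_h$. If $h<p$, call Trim$(i,x_{h+1},r_{h+1})$.
> 3. Restore $F_i$ and return $\ell$.

The binary search needs no monotonicity. It treats index $0$ as a member and index $p+1$ as a non-member, and halves an interval that has a member on the left and a non-member on the right.

**Lemma 7.** *Suppose the state of cluster $i$ is valid and admits no sequence of more than $T$ safe calls. Then FindRadius$(i,T)$ returns $\varepsilon_i$ using $O((T+1)(\log n+M))$ SCQ queries.*

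*Proof.* The value $\ell$ never decreases and always equals $b(s_i,x)$ for some $x\in C_i$, so $\ell\le\varepsilon_i$. Suppose that $\ell<\varepsilon_i$ at the end, and hence throughout.

Consider an iteration that starts in a valid state. Since $C_i\subseteq R_i$, the value $\varepsilon_i$ appears among $r_1,\dots,r_p$. Its index exceeds $h$, because $\ell<\varepsilon_i$ after the update. Thus $h<p$ and $r_{h+1}\le\varepsilon_i$. The iteration therefore makes a safe call and ends in a valid state. By induction there are $T+1$ safe calls, a contradiction. The query bound is immediate. ∎

### 4.4 Preparing the states

One query $\mathrm{SEED}(K_j,i)$ for each pair $j\prec i$ would prepare all states, but there can be $\binom k2$ such pairs. When there are that many, the hosts form a long chain, and we can use binary search.

**Lemma 8.** *Using at most $(k-1)^2/4+2k\lceil\log_2k\rceil$ SEED queries in total, we can compute $\prec$ and then prepare the state of each cluster $i$, given the hosts $K_j$ with $j\prec i$.*

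*Proof.* The query $\mathrm{SEED}(\{x:b(s_i,x)\ge r\},i)$ returns a point exactly when $\varepsilon_i\ge r$. For each $i$, a binary search over the at most $k-1$ values $b(s_i,s_j)$, $j\ne i$, thus determines which seeds lie in $K_i$. This takes $k\lceil\log_2k\rceil$ queries in all. It gives $\prec$ and the sets $A_j=\{i:s_j\in K_i\}$.

Let $A$ be a largest set among the $A_j$, and let $p=|A|$. The hosts indexed by $A$ share a point, so they form a chain. To prepare cluster $i$, start from $P_i=\{s_i\}$ and $F_i=\emptyset$.

* Among the hosts $K_j$ with $j\in A$ and $j\prec i$, find by binary search the smallest one that meets $C_i$, if any. Add the point returned for it to $P_i$, and add those that miss $C_i$ to $F_i$. This takes at most $\lceil\log_2k\rceil$ queries.
* For each $j\notin A$ with $j\prec i$, ask $\mathrm{SEED}(K_j,i)$. Add the answer to $P_i$, or add $K_j$ to $F_i$ if the answer is NIL.

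The resulting state is prepared. Since $j\prec i$ implies $i\in A_j\setminus\{j\}$, each $j\notin A$ causes at most $p-1$ queries of the second kind. Their total is at most $(k-p)(p-1)\le(k-1)^2/4$. ∎

### 4.5 Recovering all clusters

> **Algorithm 3: Recover$(T)$**
> 1. Compute $\prec$.
> 2. For each $i$, in an order where $j$ comes before $i$ whenever $j\prec i$: prepare the state of $i$, obtain $\varepsilon_i$ and $K_i$ from FindRadius$(i,T)$, and add $X\setminus K_i$ to $F_i$.
> 3. While some point $x$ lies in two regions: use one SCQ query to choose one of the two, say $R_i$, with $x\notin C_i$, and call Trim$(i,x,\varepsilon_i)$.
> 4. Return $(R_1,\dots,R_k)$.

*Proof of Theorem 2.* Take $T=k-1$. By induction along the order, Lemmas 6–8 show that line 2 computes every radius correctly and leaves every state prepared.

In line 3 we have $x\in R_i\subseteq K_i$, so $b(s_i,x)\le\varepsilon_i$, and the call is allowed and safe. By Lemma 6 the loop has at most $kT$ iterations. When it stops, the regions are disjoint and $C_i\subseteq R_i$ for all $i$. Hence $R_i=C_i$.

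The algorithm makes $O(k(T+1)(\log n+M))$ SCQ queries, and its only SEED queries are those of Lemma 8. Every step takes polynomial time. ∎

## 5 Recovery without SEED queries

### 5.1 Spaces of bounded dimension

**Theorem 9.** *Suppose $X$ has dimension at most $D$. A deterministic polynomial-time algorithm recovers any $(\beta,\gamma)$-convex clustering with unknown radii using no SEED queries and*
$$O\Big(k\big(k+\gamma^{-1}n^{1-1/D}\big)(\log n+M)\Big)$$
*SCQ queries. For fixed $k,\beta,\gamma$ and $D>1$, and with no restriction on running time, $O(n^{1-1/D})$ SCQ queries suffice.*

Without preparation, Trim can run into the same cluster many times. However, convexity forces the places where this happens to be far apart along paths that avoid $C_i$, and there is little room for such paths.

**Lemma 10.** *Suppose $X$ has dimension at most $D$. Let $V\subseteq X\setminus C_i$ consist of points within distance $\varepsilon_i$ of $C_i$ and pairwise more than $2\varepsilon_i$ apart. Then $|V|\le k-1+27n^{1-1/D}/\gamma$.*

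*Proof.* Write $\varepsilon=\varepsilon_i$, and let $G'$ be the subgraph of $G(\varepsilon)$ induced by $X\setminus C_i$. Let $V'$ be the set of points of $V$ that share their cluster with another point of $V$. Then $|V\setminus V'|\le k-1$, and we may assume $V'\neq\emptyset$.

Two points of $V\cap C_j$ both lie in $K_i$, so they are joined in $G(\varepsilon)$ by a path inside $C_j$. This follows from connectedness if $\varepsilon_j\le\varepsilon$, and from convexity otherwise. Hence the least distance $\ell$ in $G'$ between two distinct points of $V$ is finite. The triangle inequality gives $\ell\ge3$. Let $v,v'$ attain $\ell$, and let $u,u'\in C_i$ be neighbors of $v,v'$ in $G(\varepsilon)$. Since $d(v,v')>2\varepsilon$, we have $u\ne u'$.

Let $\Delta$ be the maximum of $d_\varepsilon(u,y)$ and $d_\varepsilon(u',y)$ over $y\in C_i$. By symmetry, assume $\Delta=d_\varepsilon(u,y)$ for some $y\in C_i$. A shortest path from $u'$ to $y$ lies in $C_i$. It avoids $u$, because its vertices after the first are at distance less than $\Delta$ from $y$. So the path
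$$u,\ v,\dots,v',\ u',\dots,y$$
is simple, leaves $C_i$, and has length at most $\ell+2+\Delta$. Convexity gives $\gamma\Delta<\ell+2$.

Put $h=\lfloor(\ell+2)/4\rfloor\ge1$. Then $\ell+2\le7h$, so $\Delta<7h/\gamma$. For each point of $V'$, choose $h$ points at distances $0,2,\dots,2(h-1)$ from it in $G'$. They exist because its component of $G'$ contains a point at distance at least $\ell$.

Any two choices are at distance at least $2$ in $G'$. For choices made from different points of $V'$, this is because $\ell-4(h-1)\ge2$. As $G'$ is an induced subgraph, we obtain $h|V'|$ points that are pairwise more than $\varepsilon$ apart. All of them are within $\Delta+2h-1\le9h/\gamma$ edges of $u$, so they lie in $B(u,9h\varepsilon/\gamma)$. Therefore
$$h|V'|\le\min\big\{n,(27h/\gamma)^D\big\}\le n^{1-1/D}\cdot 27h/\gamma. \qquad\blacksquare$$

*Proof of Theorem 9.* Let $T=k-1+\lfloor27n^{1-1/D}/\gamma\rfloor$. By Lemmas 5 and 10, no valid state admits a sequence of more than $T$ safe calls. Run Recover$(T)$ without computing $\prec$ or preparing states: process the clusters in any order, starting from $P_i=\{s_i\}$ and $F_i=\emptyset$. The proof of Theorem 2 applies with this bound in place of Lemma 6, and gives the first claim. Appendix A removes the logarithmic factor. ∎

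### 5.2 Inputs without ties

The next result applies, in particular, whenever all pairwise distances are distinct.

**Theorem 11.** *Suppose $(X,d)$ has a unique minimum spanning tree. Then every cluster of a $(\beta,\gamma)$-convex clustering induces a subtree of it. The clustering can be recovered with $(k-1)\lceil\log_2n\rceil$ SCQ queries, without SEED queries and without knowing $\beta$, $\gamma$ or the radii.*

*Proof.* We show by induction on its length that the tree path between distinct $x,y\in C_i$ lies in $C_i$. Let $e$ be an edge of maximum weight $r$ on this path. Deleting $e$ from the tree defines a cut of $X$. By uniqueness, every other pair across this cut is at distance greater than $r$. Thus $r=b(x,y)\le\varepsilon_i$, and every $x$–$y$ path in $G(r)$ uses $e$. By convexity both ends of $e$ are in $C_i$. Now apply induction to the two remaining parts of the path.

To recover the clusters, start from the tree. While some component contains two seeds $s_i,s_j$, find by binary search an edge leaving $C_i$ on the path between them, and delete it. No deletion splits a cluster, so after $k-1$ deletions the components are the clusters. ∎

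## 6 Lower bounds

**Theorem 12** (Necessity of $\lfloor k^2/4\rfloor$ SEED queries). *Let $D\ge3$, $k\ge2$, $\beta\in(0,1)$, $\gamma\in(0,1]$ and $t=\lfloor k^2/4\rfloor$. For all sufficiently large $n$, there are an $n$-point set $X\subset\mathbb R^D$, a rule for answering SEED queries, and a distribution over $(\beta,\gamma)$-convex $k$-clusterings of $X$ with the following property. Any randomized algorithm that succeeds with probability at least $1/2$, using at most $\sigma<t$ SEED queries and at most $q$ SCQ queries, has*
$$q\ \ge\ c_D\Big(1-\frac\sigma t\Big)\frac{n^{1-1/D}}{k^2},$$
*where $c_D>0$ depends only on $D$. All these clusterings have the same seeds and the same radii, and the algorithm may know them.*

### 6.1 The construction

Choose $w\in(1,\sqrt2)$ with $\beta w<1$. For a positive integer $L$, put $N=4kL$ and $H=2DN$. Take the largest $L$ with $3DN^D\le n$. For $h\in[k]$ let
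$$I_h=\{3(h-1)L+1,\dots,3(h-1)L+2L\}\subseteq[N].$$
Each $I_h$ contains $L$ even numbers, and different intervals are at least $2$ apart.

Call the indices $i\le\lfloor k/2\rfloor$ *rows*, and the other indices $j\in[k]$ *columns*. There are $t$ row–column pairs. Define
$$W_i=\{c\in[N]^{D-1}:c_1\in I_i\},\qquad W_j=\{c\in[N]^{D-1}:c_2\in I_j\}.$$
Let $S_{ij}$ be the set of points of $W_i\cap W_j$ whose coordinates are all even. Its size is
$$m=L^2(N/2)^{D-3}=\frac{(N/2)^{D-1}}{4k^2}=\Omega_D\Big(\frac{n^{1-1/D}}{k^2}\Big).$$

We call the last coordinate of $\mathbb R^D$ the height. The set $X$ is the union of $k$ *bodies*.

* The body of column $j$ is the *plate* $W_j\times\{0\}$.
* The body of row $i$ is the plate $W_i\times\{w+H\}$, together with a *leg* $\{c\}\times\{w,w+1,\dots,w+H-1\}$ for every $c\in\bigcup_jS_{ij}$.

This uses at most $(H+2)N^{D-1}\le n$ points. To reach exactly $n$, add to the body of row $1$ a unit-spaced vertical path rising from its plate. Each seed is a fixed point of the corresponding plate.

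The lowest point of a leg is its *tip*, and $Z_{ij}=S_{ij}\times\{w\}$ is the set of tips of the pair $(i,j)$. For $z=(z_{ij})\in\prod_{i,j} Z_{ij}$, the clustering $\mathcal C_z$ is obtained from the bodies by moving each $z_{ij}$ from row $i$ to column $j$.

```
 plate of row i      o-o-o-o-o-o-o     height w+H
                       |   |   |
 legs                  :   :   :
                       |   |   |
 tips                  o   *   o       height w
                       .   .   .
 plate of column j   *-*-*-*-*-*-*     height 0
```
*Figure 1: one row–column pair. Points marked \* belong to $C_j$. The dotted edges appear at scale $w$.*

**Lemma 13.** *Every $\mathcal C_z$ is $(\beta,\gamma)$-convex. Its rows have radius $1$ and its columns have radius $w$.*

*Proof.* The column bodies lie in $\mathbb Z^D$ and the row bodies lie in one translate of it. Distances within either group are therefore $1$ or at least $\sqrt2$. Distances between the groups are at least $w$, with equality only for a tip and the point below it. This determines the graphs:

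* for $r<1$, $G(r)$ has no edges;
* for $1\le r<w$, $G(r)=G(1)$, its components are the bodies, and the tips are leaves;
* $G(w)$ is $G(1)$ with one additional edge below each tip.

Connectedness and the values of the radii follow. The metric margin holds because all distances are at least $1>\beta w$.

A row cluster is a component of $G(1)$ with some leaves removed. A simple path cannot pass through a leaf, so this cluster is $\gamma$-convex in $G(1)$. A column cluster $C_j$ contains one whole component of $G(1)$ and at most one point of every other component. So it too is $\gamma$-convex in $G(1)$.

It remains to check $C_j$ in $G(w)$. Any two of its points are joined by a path of length at most $(D-1)N+2\le DN$. Now take a simple path that has both ends in $C_j$ and leaves $C_j$. It can leave only by moving up a leg. Leg points have degree $2$ in $G(w)$, so it must climb to a row plate and later descend again. Its length is at least $2H=4DN>(1+\gamma)DN$, as required. ∎

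### 6.2 Proof of Theorem 12

Draw $z$ uniformly at random. Fix a linear order on $X$, and let $\mathrm{SEED}(S,h)$ return the first point of $S\cap C_h$. This rule makes sense for any partition of $X$. By averaging, we may assume that the algorithm is deterministic. We halt it if it tries to exceed either query budget.

Say that a pair $e=(i,j)$ is *found* in a run if some query $\mathrm{SEED}(S,j)$ returns $z_e$. A query returns at most one point, so in every run at least $t-\sigma$ pairs are not found. We claim that, for each pair $e$,
$$\Pr[\text{the output is correct and }e\text{ is not found}]\le\frac{2q+\sigma+1}{m}.\tag{1}$$

Condition on all coordinates of $z$ other than $z_e$. Let $\mathcal C^0$ be the partition in which those tips are moved and all of $Z_e$ stays in row $i$. Call a tip of $Z_e$ *touched* if, in the run on $\mathcal C^0$, it is an argument of an SCQ query or the answer to a SEED query. At most $2q+\sigma$ tips are touched, and this set does not depend on $z_e$.

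Suppose $z_e$ is untouched and $e$ is not found in the run on $\mathcal C_z$. We show by induction that the runs on $\mathcal C^0$ and $\mathcal C_z$ coincide. If they agree so far, they ask the same next query, and there are four cases.

* An SCQ query does not involve $z_e$, so it has the same answer.
* For $\mathrm{SEED}(S,i)$, passing from $\mathcal C^0$ to $\mathcal C_z$ can only remove $z_e$ from $S\cap C_i$. It was not the first point, since it is untouched.
* For $\mathrm{SEED}(S,j)$, the set $S\cap C_j$ can only gain $z_e$. It does not become the first point, since $e$ is not found.
* Every other SEED query concerns a cluster that is the same in both partitions.

So the output equals the output on $\mathcal C^0$, which is correct for at most one value of $z_e$. This proves (1).

Summing (1) over the $t$ pairs gives
$$\frac{t-\sigma}{2}\le(t-\sigma)\Pr[\text{the output is correct}]\le\frac{t\,(2q+\sigma+1)}{m}.$$
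Since $\sigma+1\le t$, we get $q\ge(1-\sigma/t)\,m/4-t/2$. For large $n$ we have $m\ge4t^2$, and then $q\ge(1-\sigma/t)\,m/8$. ∎

### 6.3 Necessity of convexity at smaller scales

The same point set shows that property 3 of Definition 1 cannot be restricted to a cluster's own radius.

**Proposition 14.** *Let $D,k,\beta,\gamma$ be as in Theorem 12, and suppose property 3 is required only for $r=\varepsilon_i$. Then recovery with probability $1/2$ needs $\Omega_D(n^{1-1/D}/\log n)$ SEED and SCQ queries in total, even with known seeds and radii.*

*Proof.* The proof of Lemma 13 uses the fact that at most one tip of each $Z_{ij}$ is moved only to show that columns are convex in $G(1)$. Under the weaker requirement we may therefore move any nonempty subset of each $Z_{ij}$. This gives $(2^m-1)^t$ clusterings with the same seeds and radii. Draw one uniformly. A query has at most $n+1$ possible answers, so success with $q$ queries requires $(n+1)^q\ge\frac12(2^m-1)^t$. Finally, $tm=\Omega_D(n^{1-1/D})$. ∎

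Our instances contain many equal distances, and by Theorem 11 some ties are unavoidable under Definition 1. They are not needed if the $\varepsilon_i$ are prescribed scales and property 3 is imposed only at those $r\le\varepsilon_i$ that belong to $\{\varepsilon_1,\dots,\varepsilon_k\}$. In that model, give the rows a scale in $(1,w)$ and the columns a scale slightly above $w$. Both graphs and the metric margin then survive every sufficiently small perturbation of $X$, and so does the lower bound of Theorem 12.

## References

H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. *NeurIPS*, 2016.

M.-F. Balcan and S. Hanneke. Robust interactive learning. *COLT*, 2012.

A. Beygelzimer, D. Hsu, J. Langford and C. Zhang. Search improves label for active learning. *NeurIPS*, 2016.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. *NeurIPS*, 2020.

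M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of clusters in finite metric spaces using oracle queries. *COLT*, 2021a. arXiv:2102.00504.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. On margin-based cluster recovery with oracle queries. *NeurIPS*, 2021b.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice and M. Thiessen. Active learning of classifiers with label and seed queries. *NeurIPS*, 2022. arXiv:2209.03996.

M. Bressan, V. Chepoi, E. Esposito and M. Thiessen. Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186, 2025.

G. Dasarathy, R. Nowak and X. Zhu. $S^2$: an efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

M. Moshkov. Conditional tests (in Russian). *Problemy Kibernetiki* 40, 1983.

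G. Sokolov, M. Thiessen, M. Akhmejanova, F. Vitale and F. Orabona. Self-directed learning of convex labelings on graphs. arXiv:2409.01428, 2024.

M. Thiessen and T. Gärtner. Active learning of convex halfspaces on graphs. *NeurIPS*, 2021.

## Appendix A. Supplementary material for Section 5

We prove the second claim of Theorem 9. Fix $k,\beta,\gamma$ and $D>1$, so that $M=O(1)$. Let $\mathcal H$ be the set of $(\beta,\gamma)$-convex $k$-clusterings of $X$ with the given seeds. Each is determined by the answers received by the algorithm of Theorem 2, so $\log|\mathcal H|=O(\log n)$. View a clustering as a Boolean function on the questions "is $x\in C_i$?", for $(x,i)\in X\times[k]$.

**Claim.** *There is $\tau=\Theta(n^{1-1/D})$ such that, for every Boolean function $f$ on these questions, some set $E$ of at most $\tau$ questions leaves at most one member of $\mathcal H$ agreeing with $f$ on $E$.*

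*Proof.* If $f$ is wrong about a seed, one question suffices. Otherwise, run the polynomial-time algorithm of Theorem 9 with answers taken from $f$, and abort it if the final loop exceeds $kT$ iterations. Let $E$ contain every question asked outside a binary search. From each binary search, keep only the at most two questions that certify its outcome. Then $|E|=O(kTM)=O(n^{1-1/D})$.

If $\mathcal C\in\mathcal H$ agrees with $f$ on $E$, then every binary search returned an outcome that is valid for $\mathcal C$. The correctness proof uses nothing else about these searches. So the run is not aborted and its output is $\mathcal C$. ∎

We finish with the argument of Moshkov (1983) and Hegedűs (1995), which proceeds in phases. Let $\mathcal H'$ be the set of clusterings consistent with the answers at the start of a phase. Let $f$ be their majority vote, and take $E$ from the claim. Ask the questions of $E$ one at a time, always choosing one on which the most surviving clusterings disagree with $f$. End the phase at the first answer that differs from $f$. If there is none, only the target survives.

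Suppose a phase ends at its $p$-th question. The survivors are in the minority on that question, so they number at most $|\mathcal H'|/2$. By the greedy choice, each of the previous $p-1$ questions eliminated at least as many clusterings as now survive, so they also number at most $|\mathcal H'|/p$. Thus $p\le\tau$ questions decrease $\log|\mathcal H'|$ by at least $\log\max(2,p)=\Omega(p\log\tau/\tau)$. The total number of questions is
$$O\Big(\tau+\frac{\tau\log|\mathcal H|}{\log\tau}\Big)=O\big(n^{1-1/D}\big).\qquad\blacksquare$$
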